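# Greedy-GQ on Rarely Tried Actions: A Sharp Exploration Threshold under Markovian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy-GQ is a two timescale algorithm for off-policy control, and its correction term changes the value of an action even when that action is not taken. This paper asks how often an action must be tried for Greedy-GQ to rank it correctly, and what the algorithm does with it otherwise. On a two-action MDP with uniform transitions and optimistic initialization, we find the exact threshold for the exploration probability. It is proportional to the slow stepsize and to the softmax parameter. Below the threshold, the output ranks the worse action first in every state, even after polynomially long runs. Far below it, the policy takes the worse action with probability 0.9168, independently of the rewards, the discount factor and the softmax parameter. With shared features, Markovian noise has a stronger effect and can drive the iterates out of every bounded set. These results follow from a finite-sample description of the trajectory of Greedy-GQ under rare exploration.

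## 1 Introduction

Off-policy reinforcement learning seeks a good policy from data generated by a different one. Q-learning with linear function approximation can diverge in this setting. Greedy-GQ [1] instead descends the mean squared projected Bellman error (MSPBE), using an auxiliary vector updated on a faster timescale.

Wang and Zou [2] gave the first finite-sample analysis of Greedy-GQ, for smooth target policies such as softmax and constant stepsizes $\alpha=T^{-a}$, $\beta=T^{-b}$. Their bound and its successors [3, 4, 5] control the gradient of the MSPBE. The constants depend on the smallest eigenvalue of the feature covariance.

These bounds say little about an action tried with a small probability $p$, because that action carries little weight in the MSPBE. Its value nevertheless decides the policy. For tabular Q-learning, rare visits lengthen the run but, up to logarithmic factors, do not restrict the stepsize [6]. One might expect the same of Greedy-GQ. We show that it can need $p$ to exceed an explicit multiple of $\alpha$.

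### 1.1 Summary of Major Challenges and Contributions

Consider $n$ states, uniform transitions, tabular features and two actions with mean rewards $r_1>r_2$. Action 2 is tried with probability $p$. We show that from an optimistic initialization the threshold is
$$p_c=\frac{\gamma\,\sigma\,v}{4n(r_1-r_2)}\,\alpha ,$$
where $\gamma$ is the discount factor, $\sigma$ is the softmax parameter and $v$ is the reward variance of action 1 (Theorem 2). The greedy policy of the output is optimal above $p_c$ and is the worst policy below it. The analysis in [2] suggests that a larger $\sigma$ buys a better policy with more samples. Here a larger $\sigma$ can turn the optimal policy into the worst one.

When $p=o(\alpha)$, the probability assigned to action 2 tends to the absolute constant $0.9168$, and this limit is unchanged on an open set of MDPs (Theorem 3). A one-line change to the algorithm removes the threshold in the uniform model (Corollary 1).

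When states share features, the relevant scale for $p$ is the larger stepsize $\beta$. We give an MDP with zero rewards on which the iterates leave every bounded set if $a+b<1$ (Theorem 4). The stepsizes recommended in [2] lie on the critical line $a+b=1$.

The main difficulty is that the responsible force has size $\alpha^2$ or $\alpha\beta$ per step. This is far below the size $\alpha\sqrt\beta$ of the tracking error's contribution to a step, so a norm bound on the tracking error cannot detect it. We compute its correlations with the slow iterate and with the data. The result is an explicit differential equation with a high-probability error bound, and it needs no projection step or boundedness assumption (Theorem 1).

### 1.2 Related Work

**Greedy-GQ and GTD algorithms.** The rate $O(T^{-1/3}\log T)$ of [2] was improved to $O(T^{-1/2}\log T)$ in [3]. Mini-batch and variance-reduced variants appear in [4, 5]. All of these fix the behavior policy and measure stationarity. Singular policy evaluation problems are treated through regularization in [7, 8]. We determine the policy returned by the unmodified control algorithm.

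**Bias under constant stepsizes.** Linear two timescale algorithms have stationary bias $\Theta(\alpha)+\Theta(\beta)$ [9], and nonlinear ones are studied in [10, 11]. The bias of Q-learning is studied in [12]. These works concern a fixed problem with a stable equilibrium, and their bias vanishes with the stepsizes. In our regime the restoring force vanishes too, and the displacement is of order one.

**Implicit regularization.** Noise-driven motion along a manifold of equilibria was analyzed by Katzenberger [13], and for stochastic gradient descent in [14, 15]. We borrow from this work the idea of following a projection onto the manifold. Its results concern a single stepsize and do not cover the coupled Markovian recursion here.

The closest work in reinforcement learning is DR3 [16]. It argues that nonlinear TD learning increases the inner product of consecutive features, and it adds a penalty against this. We find that Greedy-GQ can descend an analogous inner product, even with linear features, and that this favors untried actions.

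## 2 Preliminaries

### 2.1 Markov Decision Process and Linear Function Approximation

The state and action spaces are finite, and $\gamma\in(0,1)$. Each state-action pair produces a bounded random reward and a next state. Action values are approximated by $Q_\theta(s,a)=\phi_{s,a}^\top\theta$ with $\theta\in\mathbb R^N$. For a target policy $\pi_\theta$, let
$$\bar V_s(\theta)=\sum_a\pi_\theta(a|s)Q_\theta(s,a),\qquad \hat\phi_s(\theta)=\nabla\bar V_s(\theta).$$
The softmax policy is $\pi_\theta(a|s)\propto e^{\sigma Q_\theta(s,a)}$.

### 2.2 Greedy-GQ Algorithm

For a transition $(s_t,a_t,r_t,s_t')$, put $\phi_t=\phi_{s_t,a_t}$ and $\delta_t(\theta)=r_t+\gamma\bar V_{s_t'}(\theta)-\phi_t^\top\theta$. Along a single trajectory, Greedy-GQ performs
$$\begin{aligned}
\theta_{t+1}&=\theta_t+\alpha\big(\delta_t(\theta_t)\phi_t-\gamma(\omega_t^\top\phi_t)\hat\phi_{s_t'}(\theta_t)\big),\\
\omega_{t+1}&=\omega_t+\beta\big(\delta_t(\theta_t)-\phi_t^\top\omega_t\big)\phi_t .
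\end{aligned}\tag{1}$$
We take $\alpha=T^{-a}$ and $\beta=T^{-b}$ with $0<b<a<1$, and fix $\theta_0,\omega_0$. The output is $\theta_T$ or, as in [2], $\theta_M$ for an independent uniform index $M\in\{1,\dots,T\}$.

The behavior policy is $(1-p)\pi_0+p\pi_e$. We call $\pi_0$ the *common* policy and $\pi_e$ the *exploratory* policy. The probability $p\ge0$ may depend on $T$.

## 3 Finite-Sample Analysis under Rare Exploration

**Assumption 1 (Ergodicity).** The state chain under $\pi_0$ is irreducible and aperiodic, with stationary law $\mu$.

**Assumption 2 (Policy smoothness).** The map $\theta\mapsto\pi_\theta$ is infinitely differentiable.

**Assumption 3 (Separate entries).** The features of the pairs used by $\pi_0$ span $\mathbb R^n\times\{0\}$, where $n<N$. The feature of each pair used by $\pi_e$ is one of the unit vectors $\mathbf e_{n+1},\dots,\mathbf e_N$.

The second sentence of Assumption 3 is not needed if $p=0$. We identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$, and write $\mathbb E$ for expectation along the stationary trajectory of $\pi_0$. Define
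$$C=\mathbb E[\phi_0\phi_0^\top]\in\mathbb R^{n\times n},\qquad \omega^*(\theta)=C^{-1}\mathbb E[\delta_0(\theta)\phi_0],\qquad J=\omega^{*\top}C\omega^* .$$
For $s\sim\mu$ and an action drawn from $\pi_e$, let $\nu_j$ be the probability that the feature is $\mathbf e_j$. Let $F_j(\theta)$ be the mean TD error given this event, and set $J_e=\sum_j\nu_jF_j^2$. Thus $J$ and $J_e$ are the MSPBEs of the common and the exploratory data.

Let $W(\theta)$ be the $N\times n$ matrix with columns $\nabla\omega_i^*(\theta)$, and let $G=W^\top W$. The common data cannot distinguish the points of the manifold
$$\Gamma=\{\theta:\ \omega^*(\theta)=0,\ \operatorname{rank}W(\theta)=n\}.$$
The orthogonal projector onto its tangent space is $\Lambda=I-WG^{-1}W^\top$. We define a scale $\kappa$ and a vector field $f$ on $\Gamma$ in two cases.

**General case.** Set $\kappa=\beta$ and
$$f=-\Lambda\sum_{k\ge1}\mathbb E\big[\delta_0\,(\phi_0^\top\phi_k)\,\nabla\delta_k\big].\tag{2}$$

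**Complete case.** Suppose that $\mathbb E[\delta_0(\theta)\mid s_0,a_0]=\phi_0^\top\omega^*(\theta)$ for all $\theta$, as holds for tabular features. Then (2) vanishes, and we use a finer scale. Let $\Sigma=\mathbb E[\delta_0^2\phi_0\phi_0^\top]$, and let $S,R$ solve
$$CS+SC=\Sigma,\qquad CGR+RGC=\Sigma .$$
The solutions are unique because $C$ and $CG$ have positive spectrum. Set $\kappa=\alpha$ and
$$f=-\Lambda\sum_{i=1}^n\nabla^2\omega_i^*\,\big[SC+W(RGC-CS)\big]\mathbf e_i .\tag{3}$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $p/\kappa\to\rho\in[0,\infty)$. Suppose that the flow $\dot\theta=-\frac12\nabla J(\theta)$ started at $\theta_0$ converges to $\theta^\infty\in\Gamma$. Let $\vartheta$ solve*
$$\dot\vartheta=f(\vartheta)-\tfrac{\rho}{2}\Lambda(\vartheta)\nabla J_e(\vartheta),\qquad\vartheta(0)=\theta^\infty .\tag{4}$$

*(a) Suppose $\vartheta$ exists in $\Gamma$ on $[0,L]$. There are $c_1,c_2>0$ such that for large $T$, with probability at least $1-e^{-c_1\log^2T}$,*
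$$\|\theta_t-\vartheta(\alpha\kappa t)\|\le\frac{(\log T)^{c_2}}{T^{\frac12\min\{b,a-b\}}}+c_2\Big|\frac p\kappa-\rho\Big|,\qquad J(\theta_t)\le(\log T)^{c_2}(\alpha+\kappa^2)$$
*for all $t$ with $\alpha^{-1}\log^3T\le t\le\min\{T,L/(\alpha\kappa)\}$.*

*(b) Suppose $\vartheta$ converges to an asymptotically stable equilibrium $\theta^\dagger\in\Gamma$ of (4), and $\alpha\kappa T\to\infty$. Then $\theta_T$ and $\theta_M$ converge to $\theta^\dagger$ in probability.*

Formula (3) simplifies when $\Sigma=v(\theta)C$ for a scalar $v(\theta)$. Then $S=vI/2$ and $R=vG^{-1}/2$, so the bracket equals $vC/2$. Since $\sum_{i,j\le n}C_{ji}\partial_j\omega_i^*=\mathbb E[\phi_0^\top\nabla\delta_0]$, we get
$$f=-\tfrac{\gamma v(\theta)}{2}\,\Lambda\nabla\,\mathbb E\big[\phi_0^\top\hat\phi_{s_0'}(\theta)\big].$$
Greedy-GQ then reduces the overlap between the features it observes and those its target policy selects. The exploratory data have to overcome this force.

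We now specialize to the softmax policy with two actions. Write $g_s=Q_\theta(s,2)-Q_\theta(s,1)$. Then $\bar V_s=Q_\theta(s,1)+\psi(g_s)$, where $\psi(g)=g/(1+e^{-\sigma g})$. Let $\ell\approx1.1997$ solve $\ell\tanh\ell=1$, and put
$$g^\circ=2\ell/\sigma,\qquad \pi^\circ=\tfrac12(1+1/\ell)\approx0.9168 .$$

**Lemma 1.** *The derivatives $\psi',\psi'',\psi'''$ are bounded. The function $\psi''$ is even, positive on $(-g^\circ,g^\circ)$ and negative for $|g|>g^\circ$. Moreover, $\psi''(0)=\sigma/2$, $\psi'''<0$ on $(0,g^\circ]$, $\psi'\ge1/2$ on $[0,\infty)$, and $\psi'(-g^\circ)=(1-\ell)/2$. If $g_s=g^\circ$, then $\pi_\theta(2|s)=\pi^\circ$.*

The **uniform model** has $n$ states and tabular features. The next state is uniform under both actions, as in the first experiment of [2]. The reward of action $i$ is independent of the states and has mean $r_i$, with $r_1>r_2$. The reward of action 1 has variance $v>0$. The policy $\pi_0$ takes action 1, and $\pi_e$ takes action 2.

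**Theorem 2 (Exploration threshold).** *In the uniform model, let $a<1/2$ and $p/\alpha\to\rho\in[0,\infty)$. Let every entry of $\theta_0$ equal $Q_0\ge r_1/(1-\gamma)$. Let $g(\rho)$ be the largest root of*
$$H(g)=\frac{\gamma v}{2n}\psi''(g)-\rho\,(g+r_1-r_2),$$
*and put $\rho_c=\gamma\sigma v/(4n(r_1-r_2))$. Then $g(\rho)>0$ for $\rho<\rho_c$, and $g(\rho)<0$ for $\rho>\rho_c$. The root is simple for all $\rho\le\rho_c$ and for all but countably many $\rho>\rho_c$. Whenever it is simple,*
$$Q_{\theta_T}(s,2)-Q_{\theta_T}(s,1)\longrightarrow g(\rho)\quad\text{in probability, for every }s.$$
*The same holds for $\theta_M$.*

For $\rho>0$, the condition $a<1/2$ says that action 2 is tried far more than $1/\alpha$ times in each state. Since $T=\alpha^{-1/a}$, the run length can be an arbitrarily large power of $1/\alpha$.

**Theorem 3 (Limit policy).** *Let $a<1/2$ and $p=o(\alpha)$, where $p=0$ is allowed.*

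*(a) In the uniform model, let every entry of $\theta_0$ equal $Q_0$. If $Q_0\ge r_1/(1-\gamma)$, or if $\gamma>1/\ell\approx0.834$ and $Q_0$ is arbitrary, then $\pi_{\theta_T}(2|s)\to\pi^\circ$ in probability for every $s$. The limit is exactly the same for every MDP with the same reward bound whose reward and transition law under action 1 is close enough in total variation. The law under action 2 may be arbitrary.*

*(b) In the uniform model, allow the mean rewards to depend on the state, and let $\theta_0$ be arbitrary. For each $L>0$ and each $s$, $\pi_{\theta_{\lfloor L/\alpha^2\rfloor}}(2|s)$ converges in probability to a constant. As $L\to\infty$, this constant tends to one of $0$, $1-\pi^\circ$, $\pi^\circ$, $1$.*

The threshold disappears if the first update in (1) is written in the GTD2 form of [17].

**Corollary 1.** *Replace the first update in (1) by $\theta_{t+1}=\theta_t+\alpha(\omega_t^\top\phi_t)(\phi_t-\gamma\hat\phi_{s_t'}(\theta_t))$. In the uniform model with $a<1/2$ and $p/\alpha\to\rho\in(0,\infty)$, every gap of the output converges in probability to $r_2-r_1$, for any $\theta_0$.*

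Our last example has shared features. There are two states $\pm1$, and under either action the state flips with probability $3/4$. All rewards are zero. Action 1 has feature $\mathbf e_1$ in both states. Action 2 has feature $\mathbf e_2$ in state $+1$ and $\mathbf e_3$ in state $-1$. Again $\pi_0$ takes action 1 and $\pi_e$ takes action 2.

**Theorem 4 (Markovian noise).** *In this example let $p=o(\beta)$. Let $\theta_0\in\Gamma$ satisfy $\bar V_{+1}(\theta_0)-\bar V_{-1}(\theta_0)>1/\sigma$. The following hold in probability.*

- *If $a+b>1$, then $\theta_T\to\theta_0$.*
- *If $a+b=1$, then $\theta_T\to\vartheta(1)\ne\theta_0$.*
- *If $a+b<1$, then $\max_{t\le T}\|\theta_t\|\to\infty$.*

All three cases occur within the stepsize range of [2]. This is consistent with the bounds there, since the smallest eigenvalue of the full feature covariance is now of order $p$.

## 4 Proof Sketch

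The proof has five steps, which are carried out in full in the supplementary materials.

**Step 1.** We change variables to $u_t=\theta_t-(\alpha/\beta)\omega_t$. The TD error cancels from the update of $u_t$, and $\omega_t$ acts as a velocity, as in a momentum method.

**Step 2.** We show that $u_t$ reaches $\Gamma$ and stays within about $\sqrt\alpha+\kappa$ of it. We obtain this by repeatedly substituting a bound into itself, following the recursive refinement in [2].

**Step 3.** We expand the projection of $u_t$ onto $\Gamma$. In the general case the leading term is the correlation of $\omega_t$ with later samples. In the complete case it is the correlation of $\omega_t$ with $\theta_t$, which we compute by telescoping three quadratic quantities.

The sign can be seen with one state. A high reward makes $\omega$ positive, so the correction term lowers the value of action 2. That reward has also raised the value of action 1, which weakens the correction. After a low reward, the correction raises the value of action 2 and is strengthened. The net push is upward.

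**Step 4.** We show that the exploratory steps contribute the gradient of $J_e$.

**Step 5.** We solve (4) in the examples.

## 5 Conclusion

We determined what Greedy-GQ does with rarely tried actions. Their values are set by a competition between their own data and a force created by the two timescale update. In the uniform model this gives a sharp exploration threshold and, far below it, a policy that does not depend on the rewards.

Our analysis requires $b<a$, a fixed smooth target policy and $p=O(\kappa)$. Comparable stepsizes and the exactly greedy policy remain open. For general MDPs, Theorem 1 gives the limiting equation, but we have not classified its attractors.

## References

[1] H. R. Maei, C. Szepesvári, S. Bhatnagar, R. S. Sutton. Toward off-policy learning control with function approximation. ICML, 2010.

[2] Y. Wang, S. Zou. Finite-sample analysis of Greedy-GQ with linear function approximation under Markovian noise. UAI, 2020. arXiv:2005.10175.

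[3] Y. Wang, Y. Zhou, S. Zou. Finite-time error bounds for Greedy-GQ. arXiv:2209.02555.

[4] T. Xu, Y. Liang. Sample complexity bounds for two timescale value-based reinforcement learning algorithms. arXiv:2011.05053.

[5] S. Ma, Z. Chen, Y. Zhou, S. Zou. Greedy-GQ with variance reduction: finite-time analysis and improved complexity. ICLR, 2021.

[6] G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Sample complexity of asynchronous Q-learning: sharper analysis and variance reduction. NeurIPS, 2020.

[7] S. Ghiassian, A. Patterson, S. Garg, D. Gupta, A. White, M. White. Gradient temporal-difference learning with regularized corrections. arXiv:2007.00611.

[8] H. Na, D. Lee. R-GTD: a geometric analysis of gradient temporal-difference learning in singular regimes. arXiv:2601.20599.

[9] J. Kwon, L. Dotson, Y. Chen, Q. Xie. Two-timescale linear stochastic approximation: constant stepsizes go a long way. arXiv:2410.13067.

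[10] D. R. Lamouri, D. Baudry, N. Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409.

[11] A. Ch. Madhusudanarao, R. Singh. Stationary bias and extrapolation in nonlinear two-timescale stochastic approximation. arXiv:2610.10246.

[12] Y. Zhang, Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922.

[13] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Annals of Probability, 1991.

[14] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. COLT, 2020.

[15] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. arXiv:2110.06914.

[16] A. Kumar, R. Agarwal, T. Ma, A. Courville, G. Tucker, S. Levine. DR3: value-based deep reinforcement learning requires explicit regularization. arXiv:2112.04716.

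[17] R. S. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. ICML, 2009.

[18] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.

[19] D. A. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

---

# Supplementary Materials

## A Useful Lemmas for Proving Theorem 1

Write $\Delta x_t=x_{t+1}-x_t$ and
$$\epsilon=\alpha/\beta,\qquad\eta=\sqrt\beta+\sqrt\epsilon,\qquad d=\sqrt\alpha+\kappa,\qquad t_1=\lceil\alpha^{-1}\log^3T\rceil .$$
The symbols $\lesssim$ and $\tilde O$ hide constants and fixed powers of $\log T$. The letters $c,c'$ denote positive constants, and $T$ is large. Note that $\alpha\le\kappa\le\beta$, $p=O(\kappa)$ and $d\le2\sqrt\beta$.

Let $\mathcal F_t$ be the history up to and including $s_t$. Given $\mathcal F_t$, draw independently a Bernoulli($p$) variable $\iota_t$, a transition $O_t$ from $s_t$ under $\pi_0$, and a transition $O_t^e$ from $s_t$ under $\pi_e$. The algorithm follows $O_t$ if $\iota_t=0$ and $O_t^e$ otherwise. From now on $\phi_t,\delta_t,s_t'$ refer to $O_t$.

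We also let $\omega_t$ denote only the first $n$ auxiliary coordinates, and call the others $\omega_t^j$, $j>n$. These are used only at exploratory steps. Each is a convex combination of its initial value and earlier TD errors, so it is bounded as long as $\theta$ has been bounded.

Define
$$C_t=\phi_t\phi_t^\top,\qquad m_t(\theta)=\delta_t(\theta)\phi_t-C_t\omega^*(\theta),\qquad Z_t(\theta)=\nabla\delta_t(\theta)\phi_t^\top-W(\theta)C_t .$$
The matrix $Z_t$ is the transposed Jacobian of $m_t$. Both have stationary mean zero. In the complete case, both have zero conditional mean given $\mathcal F_t$.

Put $u_t=\theta_t-\epsilon\omega_t$. While the iterates are bounded, (1) gives
$$\Delta\omega_t=\beta\big[m_t(\theta_t)+C_t(\omega^*(\theta_t)-\omega_t)\big]+O(\beta\iota_t),\tag{5}$$
$$\Delta u_t=-\alpha\big[W(\theta_t)C_t+Z_t(\theta_t)\big]\omega_t+O(\alpha\iota_t).\tag{6}$$

**Lemma 2.** *Let $\zeta(o,\theta)$ be bounded and Lipschitz in $\theta$ on a compact set $\mathcal K$, uniformly in $o$. Let $x_t,Y_t$ be $\mathcal F_t$-measurable. With probability at least $1-e^{-c\log^2T}$, every interval $I\subset[0,T)$ of length $k$ satisfies $\sum_I\iota_t\le2pk+\log^2T$, and the following bounds hold whenever $y\in[T^{-3},T^3]$ and, throughout $I$, $x_t\in\mathcal K$, $\|\Delta x_t\|\lesssim\alpha$ and $|Y_t|\le y$.*

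*(a) If $\zeta(O_t,\theta)$ has zero conditional mean given $\mathcal F_t$, then $|\sum_I\zeta(O_t,x_t)Y_t|\lesssim y\sqrt k$.*

*(b) If it has stationary mean zero, then $|\sum_I\zeta(O_t,x_t)Y_t|\lesssim y(\sqrt k+\kappa k)+\sum_I|\Delta Y_t|$.*

*(c) If $\bar\zeta(\theta)$ is the mean of $\zeta(O_t^e,\theta)$ for $s_t\sim\mu$, then*
$$\Big|\sum_I\big(\iota_t\zeta(O_t^e,x_t)-p\bar\zeta(x_t)\big)Y_t\Big|\lesssim y(1+\sqrt{pk}+p\kappa k)+p\sum_I|\Delta Y_t| .$$

*Proof.* The count is a Chernoff bound. Freedman's inequality [19] states that a martingale with increments at most $B$ in absolute value and total conditional variance at most $V$ deviates by $x$ with probability at most $2\exp(-x^2/(2V+2Bx/3))$. Apply it after multiplying the summands by $\mathbf 1\{x_t\in\mathcal K,|Y_t|\le y\}$, and take a union bound over intervals and dyadic $y$. This proves (a).

For (b) we use the Poisson equation, as in [18]. Let $\hat\zeta(s,\theta)=\sum_{j\ge0}\mathbb E[\zeta(O_j,\theta)\mid s_0=s]$ along a trajectory of $\pi_0$. By Assumption 1 it is bounded and Lipschitz in $\theta$. We have
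$$\zeta(O_t,\theta)=\zeta^0(O_t,\theta)+\hat\zeta(s_t,\theta)-\hat\zeta(s_t',\theta),\tag{7}$$
where $\zeta^0$ satisfies the hypothesis of (a). Since $s_t'=s_{t+1}$ unless $\iota_t=1$, summation by parts bounds the contribution of the last two terms by a constant times $y+\sum_I(|\Delta Y_t|+y\|\Delta x_t\|+y\iota_t)$.

For (c), subtract the conditional mean of $\iota_t\zeta(O_t^e,x_t)$. The resulting martingale differences have conditional variance $O(p)$, so they contribute $\tilde O(y(1+\sqrt{pk}))$. What remains is $p$ times a centered function of $s_t$, to which (b) applies. ∎

We apply Lemma 2 entrywise to finitely many choices of $(\zeta,x,Y)$. The rest of the proof is deterministic on the intersection of these events. Processes defined only near $\Gamma$ are set to zero elsewhere.

**Lemma 3.** *Let $A$ be a bounded matrix with $\|(I-\lambda A)^j\|\le c'e^{-c\lambda j}$, where $0<\lambda\le1$. If $\Delta x_j=-\lambda Ax_j+\xi_j$ for $t-k\le j<t$, then*
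$$\|x_t\|\le c'e^{-c\lambda k}\|x_{t-k}\|+O\Big(\max_{t-k\le j<t}\Big\|\sum_{i=j}^{t-1}\xi_i\Big\|\Big).$$

*Proof.* Unroll the recursion and sum by parts. The differences of consecutive powers of $I-\lambda A$ have norms $O(\lambda e^{-c\lambda j})$, whose sum is bounded. ∎

Let $\mathcal O$ be $\vartheta([0,L])$ in part (a) of the theorem, and the closure of the whole orbit in part (b). Fix a ball $\mathcal B$ containing the unit neighborhoods of $\mathcal O$ and of the gradient flow orbit. Let $z_t=\omega_t-\omega^*(u_t)$ be the tracking error, and let $k_\beta=\lceil\beta^{-1}\log^2T\rceil$.

**Lemma 4.** *As long as $u$ has stayed in $\mathcal B$, the vector $\omega_t$ is bounded by a constant, and*
$$\|z_t\|\le c'e^{-c\beta t}\|z_0\|+\tilde O\Big(\sqrt\beta+\epsilon\max_{(t-k_\beta)_+\le j<t}\|\omega_j\|\Big).\tag{8}$$
*Moreover, $u$ stays in $\mathcal B$ up to time $t_1$, and $\|u_t-\theta^\infty\|+\|\omega_t\|\lesssim\eta$ for $t_1/2\le t\le t_1$.*

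*Proof.* Work until $\|\omega_t\|$ first exceeds a large constant. By (5) and (6), $\Delta z_t=-\beta Cz_t+\xi_t$ with
$$\xi_t=\beta m_t(\theta_t)+\beta(C_t-C)(\omega^*(\theta_t)-\omega_t)+O(\alpha\|\omega_t\|+\beta\iota_t).$$
By Lemma 2(b), sums of $\xi_j$ over at most $k_\beta$ consecutive steps are $\tilde O(\sqrt\beta+\epsilon\max\|\omega_j\|)$. Lemma 3 gives (8). It also shows that the large constant is never exceeded.

Since $\frac12\nabla J=WC\omega^*$, equation (6) reads $\Delta u_t=-\frac\alpha2\nabla J(u_t)+\xi_t'$, where
$$\xi_t'=-\alpha\big[W(\theta_t)(C_t-C)+Z_t(\theta_t)\big]\omega_t+O\big(\alpha(\|z_t\|+\epsilon+\iota_t)\big).$$
Lemma 2(b) and (8) give $\|\sum_{j<t}\xi_j'\|\lesssim\eta$ for $t\le t_1$.

Let $\theta(\cdot)$ be the gradient flow. Near $\theta^\infty$ we have $\|\nabla J\|^2\ge cJ$, so the flow converges exponentially. Also, $\frac12\nabla^2J=WCW^\top+O(\|\omega^*\|)$, and the first term is positive semidefinite. Therefore $D_t=\|u_t-\sum_{j<t}\xi_j'-\theta(\alpha t)\|$ satisfies $D_0=O(\epsilon)$ and
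$$D_{t+1}\le\big(1+c'\alpha(e^{-c\alpha t}+D_t)\big)D_t+\tilde O(\alpha\eta).$$
While $D_t\le\log^{-3}T$, the product of these factors over $t\le t_1$ is bounded and $u_t\in\mathcal B$. Induction gives $D_t\lesssim\eta$ for $t\le t_1$. Together with (8), this proves the last claim. ∎

Choose a small compact neighborhood $\mathcal N\subset\mathcal B$ of $\mathcal O$. By the tubular neighborhood theorem, each $u$ in a slightly larger set can be written as
$$u=\bar\theta(u)+W(\bar\theta(u))\,q(u),$$
where $\bar\theta(u)$ is the nearest point of $\Gamma$ and both maps are smooth. We take $\mathcal N$ small enough that $G$ is uniformly positive definite and $\|q(u)\|=O(\|\omega^*(u)\|)$ on this set.

Write $\bar\theta_t=\bar\theta(u_t)$ and $q_t=q(u_t)$. Let $\tau$ be the first $t\ge t_1/2$ at which $u_t\notin\mathcal N$, or $\|\omega_t\|>\sqrt\eta$, or $t=T$. By Lemma 4, $\tau>t_1$.

**Lemma 5.** *For $t_1\le t\le\tau$, we have $\|\omega_t\|\lesssim\sqrt\beta$ and $\|q_t\|+\|\theta_t-\bar\theta_t\|\lesssim d$. In particular, either $\tau=T$ or $u_\tau\notin\mathcal N$.*

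*Proof.* Put $k=\lceil\alpha^{-1}\log^2T\rceil$, $h_j=\omega^*(u_j)$ and $G_j=G(u_j)$. On a window $[t-k,t]\subset[t_1/2,\tau]$, suppose that $\|\omega_j\|\le w$ and $\|h_j\|\le\bar h$, where $\sqrt\beta\le w\le1$. By (6), $u$ moves by $\tilde O(w)$ within the window.

Expand $\Delta h_j$ using (6), and eliminate $C_j\omega_j$ using (5). This gives $\Delta h_j=-\alpha G_tCh_j+\xi_j$, where
$$\begin{aligned}\xi_j={}&-\alpha G_j\big[m_j(u_j)+(C_j-C)h_j\big]+\epsilon G_j\Delta\omega_j-\alpha W(u_j)^\top Z_j(u_j)\omega_j\\&+\tilde O\big(\alpha(\epsilon w+w\bar h+\iota_j)\big).\end{aligned}$$
We bound the sums of the first three terms over any subinterval.

- The first is $\tilde O(d)$ by Lemma 2(b).
- The second is $\tilde O(\epsilon w)$ by summation by parts.
- The third is $\tilde O(\sqrt\alpha+\beta)$ by Lemma 2(b), and $\tilde O(\sqrt\alpha)$ in the complete case by Lemma 2(a). It is thus $\tilde O(d)$ in both cases.

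The matrix $G_tC$ is similar, through $C^{1/2}$, to a uniformly positive definite matrix. Lemma 3 and (8) therefore yield
$$\|h_t\|\lesssim d+\epsilon w+w\bar h,\qquad\|\omega_t\|\lesssim\|h_t\|+\sqrt\beta+\epsilon w .$$

On $[t_1/2,\tau]$ we can start with $w,\bar h\lesssim\sqrt\eta$. Each application of these inequalities discards $k$ initial steps and replaces $w+\bar h$ by $\tilde O(\sqrt\beta+T^{-c}(w+\bar h))$. A bounded number of applications gives $w\lesssim\sqrt\beta$.

Since $\epsilon\sqrt\beta\le\sqrt\alpha$, further applications replace $\bar h$ by $\tilde O(d+\sqrt\beta\,\bar h)$. A bounded number of them gives $\bar h\lesssim d$. Only $O(k)=o(t_1)$ steps have been discarded. Finally, $\theta_t-\bar\theta_t=W(\bar\theta_t)q_t+\epsilon\omega_t$. ∎

## B Proof of Theorem 1

Functions written without an argument are evaluated at $\bar\theta_t$. We write $X_t\simeq X_t'$ if, for each fixed Lipschitz function $\chi$,
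$$\Big\|\sum_{t\in I}\chi(\bar\theta_t)(X_t-X_t')\Big\|\lesssim\eta$$
on all intervals $I\subset[t_1,\tau)$ of length at most $1/(\alpha\kappa)$. This relation is preserved by linear maps whose coefficients are Lipschitz in $\bar\theta_t$. Only finitely many $\chi$ will be needed.

By Lemma 5, $\|\Delta u_t\|\lesssim\alpha(\sqrt\beta+\iota_t)$. On such an interval we thus have $\sum_I\iota_t\lesssim1/\alpha$ and $\sum_I\|\Delta\bar\theta_t\|\lesssim\sqrt\beta/\alpha$. The following are therefore all $\simeq0$:

- **(N1)** terms of size $\tilde O(\eta\alpha(\kappa+\iota_t))$;
- **(N2)** martingale differences as in Lemma 2(a) with $y\lesssim\alpha\eta$;
- **(N3)** increments $\Delta Y_t$ with $\|Y_t\|\lesssim\alpha$, by summation by parts;
- **(N4)** terms $\zeta(O_t,\bar\theta_t)Y_t$ as in Lemma 2(b) with $|Y_t|\lesssim\alpha\kappa$ and $|\Delta Y_t|\lesssim\alpha\kappa\eta$.

Moving $u$ along a column of $W(\bar\theta(u))$ changes only $q(u)$. The Jacobians of the two maps therefore satisfy
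$$\partial\bar\theta(u_t)\,W=0,\qquad\partial q(u_t)\,W=I,\qquad\partial\bar\theta(u_t)=\Lambda+\tilde O(d).\tag{9}$$
At an exploratory step, $\Delta u_t=\Delta\theta_t$. Taylor's formula, (6) and (N1) give
$$\Delta\bar\theta_t\simeq-\alpha\,\partial\bar\theta(u_t)\big[W(\theta_t)-W\big]C_t\omega_t-\alpha\,\partial\bar\theta(u_t)Z_t(\theta_t)\omega_t+\iota_t\Lambda\Delta\theta_t .\tag{10}$$
We first prove that in both cases
$$\Delta\bar\theta_t\simeq\alpha\kappa f+\iota_t\Lambda\Delta\theta_t .\tag{11}$$

**Case 1: the general case, $\kappa=\beta$.** Here $\alpha d\sqrt\beta=\alpha\beta\eta$, so the first term of (10) falls under (N1). At the same cost, the second term can be replaced by $-\alpha\zeta(O_t,\bar\theta_t)\omega_t$, where $\zeta=\Lambda Z_t=\Lambda\nabla\delta_t\,\phi_t^\top$.

Apply (7) and put $Y_t=\alpha\hat\zeta(s_t,\bar\theta_t)\omega_t$. Then
$$\alpha\zeta\omega_t=\alpha\zeta^0\omega_t-\Delta Y_t+\alpha\hat\zeta(s_t',\bar\theta_t)\Delta\omega_t+\tilde O(\alpha^2\beta+\alpha\sqrt\beta\,\iota_t).$$
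The first two terms are removed by (N2) and (N3). Also, $\Delta\omega_t=\beta\delta_t\phi_t+\tilde O(\beta^{3/2}+\beta\iota_t)$. Hence
$$-\alpha\zeta\omega_t\simeq-\alpha\beta\,\hat\zeta(s_t',\bar\theta_t)\,\delta_t\phi_t .$$
By the definition of $\hat\zeta$ and the Markov property, the stationary mean of the right side is $\alpha\beta$ times the field (2). Rule (N4) gives (11).

**Case 2: the complete case, $\kappa=\alpha$.** Now $d\lesssim\sqrt\alpha$, and the second term of (10) is removed by (N2). Define
$$S_t=\alpha\epsilon\,\omega_t\omega_t^\top,\qquad R_t=\alpha\,q_tq_t^\top,\qquad X_t=\alpha\,q_t\omega_t^\top C_t .$$
Expand the first term of (10) using $\theta_t-\bar\theta_t=Wq_t+\epsilon\omega_t$. Up to $\tilde O(\alpha^2\sqrt\beta)$, it equals
$$-\Lambda\sum_i\nabla^2\omega_i^*\,(S_tC_t+WX_t)\,\mathbf e_i .\tag{12}$$
The matrices $S_t$ and $R_t$ have size $\tilde O(\alpha^2)$ and increments $\tilde O(\alpha^2\sqrt\beta)$. By (N4), we may replace $C_t$ by $C$ wherever it multiplies one of them.

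At a common step, (6) and (9) give
$$\Delta q_t=-\alpha C_t\omega_t+m_t'+\tilde O(\alpha\sqrt{\alpha\beta}),\qquad m_t'=-\alpha\,\partial q(u_t)Z_t(\theta_t)\omega_t .$$
Here $m_t'$ is a martingale difference of size $\tilde O(\alpha\sqrt\beta)$. We also have $\omega^*(\theta_t)=Gq_t+\tilde O(\sqrt{\alpha\epsilon})$.

Combine these facts with (5), and abbreviate $m_t=m_t(\theta_t)$. At a common step, the following identities hold up to $\tilde O(\alpha^2\eta)$:
$$\begin{aligned}
\Delta(\epsilon^2\omega_t\omega_t^\top)&=\alpha^2\delta_t^2\phi_t\phi_t^\top-C_tS_t-S_tC_t+\big\{\alpha\epsilon(m_t\omega_t^\top+\omega_tm_t^\top)\big\},\\
\Delta(q_tq_t^\top)&=-X_t-X_t^\top+\big\{q_tm_t'^\top+m_t'q_t^\top\big\},\\
\Delta(\epsilon q_t\omega_t^\top)&=R_tGC_t-C_tS_t-X_t+\big\{\epsilon m_t'\omega_t^\top+\alpha q_tm_t^\top\big\}.
\end{aligned}$$
At an exploratory step, the error in each identity is $\tilde O(\alpha\sqrt\beta)$. All these errors fall under (N1), the left sides under (N3), and the terms in braces under (N2). Using (N4), we obtain
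$$CS_t+S_tC\simeq\alpha^2\Sigma,\qquad X_t+X_t^\top\simeq0,\qquad X_t\simeq R_tGC-CS_t .$$

The first relation gives $S_t\simeq\alpha^2S$. Adding the third to its transpose gives $R_tGC+CGR_t\simeq\alpha^2\Sigma$, so $R_t\simeq\alpha^2R$. Hence $X_t\simeq\alpha^2(RGC-CS)$. Substitution in (12) proves (11).

**Exploratory steps.** If $\rho=0$, the count in Lemma 2 bounds $\|\sum_I\iota_t\Lambda\Delta\theta_t\|$ by $O(p/\kappa)+\tilde O(\alpha)$.

Suppose $\rho>0$, and put $k_e=\lceil(\beta p)^{-1}\log^2T\rceil\lesssim\epsilon/(\alpha\kappa)$. By (11) and Lemma 5, $\theta_t$ moves by $\tilde O(\eta)$ over any interval of at most $k_e$ steps in $[t_1,\tau]$.

Fix $j$ with $\nu_j>0$. Let $\mathbf 1_t^j$ indicate that $O_t^e$ has feature $\mathbf e_j$, and let $\delta_t^e$ be its TD error. The error $z_t^j=\omega_t^j-F_j(\theta_t)$ satisfies
$$\Delta z_t^j=-\beta p\nu_jz_t^j+\beta\Big[\iota_t\mathbf 1_t^j\big(\delta_t^e(\theta_t)-\omega_t^j\big)-p\nu_j\big(F_j(\theta_t)-\omega_t^j\big)\Big]-\Delta F_j(\theta_t).$$
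Over at most $k_e$ steps, the middle term sums to $\tilde O(\sqrt\beta)$ by Lemma 2(c), and the last term telescopes to $\tilde O(\eta)$. Lemma 3 gives $|z_t^j|\lesssim\eta$ for $t_1+k_e\le t\le\tau$.

The first $k_e$ steps contribute only $\tilde O(\alpha pk_e)=\tilde O(\epsilon)$ to $\sum\iota_t\Lambda\Delta\theta_t$. After them, (N1) lets us replace $\theta_t$ by $\bar\theta_t$ and $\omega_t^j$ by $F_j(\bar\theta_t)$ in the exploratory update. For $s_t\sim\mu$, the mean of the resulting update is $-\alpha\sum_j\nu_jF_j\nabla F_j=-\frac\alpha2\nabla J_e$. Lemma 2(c) with $Y_t=\alpha$ now gives
$$\iota_t\Lambda\Delta\theta_t\simeq-\tfrac{\alpha p}{2}\Lambda\nabla J_e .$$

**Completion of the proof.** Let $f_\rho$ be the right side of (4). We have shown that
$$\bar\theta_t-\bar\theta_{t'}=\alpha\kappa\sum_{j=t'}^{t-1}f_\rho(\bar\theta_j)+\tilde O(\eta)+O(|p/\kappa-\rho|)\tag{13}$$
whenever $t_1\le t'\le t\le\tau$ and $t-t'=O(1/(\alpha\kappa))$.

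By Lemma 4, $\bar\theta_{t_1}=\theta^\infty+\tilde O(\eta)$, and $\alpha\kappa t_1\lesssim\eta$. Gronwall's inequality and Lemma 5 give the first bound of (a) up to time $\min\{\tau,L/(\alpha\kappa)\}$. This bound keeps $u_t$ inside $\mathcal N$, so $\tau$ cannot occur before $\min\{T,L/(\alpha\kappa)\}$. The bound on $J$ follows from Lemma 5.

For (b), fix a small $r>0$. By asymptotic stability there are $r'\in(0,r)$ and $L'$ such that solutions starting within $r'$ of $\theta^\dagger$ stay within $r$ of it, and are within $r'/2$ at time $L'$. By (a), $\bar\theta_t$ enters the $r'$-ball by time $L/(\alpha\kappa)$ for some fixed $L$.

Apply (13) and Gronwall's inequality on successive blocks of $\lceil L'/(\alpha\kappa)\rceil$ steps. The error on each block is uniformly $o(1)$, so every block ends in the $r'$-ball and stays in the $2r$-ball. This continues until time $T$. Since $\mathbb P(M<L/(\alpha\kappa))\to0$ and $r$ is arbitrary, (b) follows. ∎

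## C Proofs of Theorems 2–4 and Corollary 1

Consider first any tabular two-action MDP satisfying Assumption 1, in which $\pi_0$ takes action 1. Let $\mathsf P$ and $\bar r$ be the transition matrix and mean rewards of that action, and put $x_s=Q_\theta(s,1)$. Then $C=\operatorname{diag}(\mu)$ and
$$\omega^*=\bar r+\gamma\mathsf P\psi(g)-(I-\gamma\mathsf P)x ,$$
with $\psi$ applied entrywise. The matrix $I-\gamma\mathsf P$ is invertible and $\psi'$ is bounded. So the singular values of $W$ are bounded above and away from zero on the whole space. The gradient flow therefore converges exponentially to $\Gamma$ from every point.

The gaps $g\in\mathbb R^n$ are global coordinates on $\Gamma$, and the Jacobian $E=\partial\theta/\partial g$ is bounded. Since $\Lambda=E(E^\top E)^{-1}E^\top$, the matrix $K_{ss'}=\nabla g_s^\top\Lambda\nabla g_{s'}$ equals $(E^\top E)^{-1}$. It satisfies $cI\preceq K\preceq2I$.

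We have $\nabla^2\omega_i^*=\gamma\sum_s\mathsf P_{is}\psi''(g_s)\nabla g_s\nabla g_s^\top$. In these coordinates, the field (3) thus has the form
$$K(g)\,\big(b_s(g)\,\psi''(g_s)\big)_{s=1}^n\tag{14}$$
with smooth coefficients $b_s$. If $\Sigma=v(\theta)C$, the bracket in (3) is $v(\theta)C/2$. Since $\partial g_s/\partial x_i=-\mathbf 1\{s=i\}$, this gives $b_s=\frac12\gamma v(\theta)\mu_s\mathsf P_{ss}$.

In the uniform model, on $\Gamma$, the TD error of action 1 is the reward noise plus $\gamma(\bar V_{s'}-\frac1n\sum_s\bar V_s)$. Hence $\Sigma=v(\theta)C$ with $v(\theta)=v+\gamma^2\operatorname{Var}_{s\sim\mu}\bar V_s$. The mean TD error of action 2 in state $s$ is $r_2-r_1-g_s$. Equation (4) becomes
$$\dot g=\frac1nK(g)\Big(\frac{\gamma v(\theta)}{2n}\psi''(g_s)-\rho(g_s+r_1-r_2)\Big)_{s=1}^n .\tag{15}$$

### C.1 Proof of Theorem 2

By symmetry, the gradient flow and (15) keep all states alike. Let $g$ denote the common gap and $h$ the common entry of $\omega^*$. Along the gradient flow,
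$$\dot g=-\frac hn\big(1-\gamma+2\gamma\psi'(g)\big).\tag{16}$$
Initially $g=0$ and $h=r_1-(1-\gamma)Q_0\le0$. The sign of $h$ is preserved, because points with $h=0$ are equilibria. By Lemma 1, the flow ends at some $g\ge0$.

When the gaps are equal, $v(\theta)=v$, and (15) is a positive multiple of $H(g)$. By Lemma 1, $H'<0$ on $(0,g^\circ]$, $H(g^\circ)\le0$, and $H<0$ on $(g^\circ,\infty)$. Also,
$$H(0)=(\rho_c-\rho)(r_1-r_2),\qquad H'(0)=-\rho .$$

If $\rho\le\rho_c$, then $H$ has exactly one nonnegative root. It is simple, it attracts $[0,\infty)$, and it is positive when $\rho<\rho_c$.

If $\rho>\rho_c$, then $H<0$ on $[0,\infty)$ and $H(g)\to\infty$ as $g\to-\infty$. The solution decreases to the largest root, which is negative. A multiple root must solve $\psi''(g)=(g+r_1-r_2)\psi'''(g)$. This nontrivial analytic equation has at most countably many solutions, and each determines $\rho=\gamma v\psi'''(g)/(2n)$.

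It remains to check stability in all $n$ directions. The gradient of $v(\theta)$ along $\Gamma$ vanishes where the gaps are equal. The Jacobian of (15) at $g(\rho)\mathbf 1$ is therefore $\frac1nH'(g(\rho))K$. At a simple largest root $H'<0$, so this matrix is negative definite. Since $\alpha^2T\to\infty$, Theorem 1(b) applies. ∎

### C.2 Proof of Theorem 3

(a) Here $\rho=0$. If $Q_0\ge r_1/(1-\gamma)$, Theorem 2 gives the limit $g^\circ$.

Suppose instead that $\gamma>1/\ell$. The factor $1-\gamma+2\gamma\psi'(g)$ in (16) equals $1$ at $g=0$, and equals $1-\gamma\ell<0$ at $g=-g^\circ$. It has a zero in between, which the flow cannot cross. The gradient flow thus ends at some $g>-g^\circ$. From there, (15) converges to $g^\circ$ by Lemma 1, and stability was shown above.

Now perturb the MDP. Since $\rho=0$, the law of action 2 does not enter (4). By (14), $g^\circ\mathbf 1$ is an equilibrium for every MDP, because $\psi''(g^\circ)=0$.

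The field (14) and its derivative depend continuously on the MDP, locally uniformly in $g$. So a fixed neighborhood of $g^\circ\mathbf 1$ is attracted to it for all nearby MDPs. The point $\theta^\infty$ also depends continuously on the MDP, because the gradient flow converges at a locally uniform exponential rate. The perturbed solution therefore enters that neighborhood, and Theorem 1(b) applies.

(b) With $\rho=0$, equation (15) remains valid for state-dependent mean rewards. It is a time change of
$$g'=K(g)\nabla\Psi(g),\qquad\Psi(g)=\sum_s\psi'(g_s).$$
Let $\lambda$ be the time variable of this equation. Since $\Psi$ is bounded and $K\succeq cI$, we have $\int_0^\infty\|\nabla\Psi\|^2d\lambda<\infty$. The integrand is uniformly continuous, so $\psi''(g_s)\to0$ for each $s$. By continuity and Lemma 1, each $g_s$ converges to one of $-\infty,-g^\circ,g^\circ,\infty$.

Cauchy–Schwarz gives $\|g(\lambda)\|^2=O(1+\lambda)$, so $v\le v(\theta)=O(1+\lambda)$. The original time is proportional to $\int d\lambda/v(\theta)$, which diverges. Thus $\vartheta$ exists for all time and has the same limits. Theorem 1(a) completes the proof. ∎

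### C.3 Proof of Corollary 1

For the modified algorithm, (5) and (6) hold with $u_t=\theta_t$. Apart from (12), Appendices A and B use the relation between these variables only through $\|\theta_t-u_t\|\le\epsilon\|\omega_t\|$ and the equality of their increments at exploratory steps. The mean exploratory update is again $-\frac\alpha2\nabla J_e$.

In (12), the term $S_tC_t$ is now absent. So Theorem 1 holds with $SC$ deleted from (3), and the remaining field vanishes when $\Sigma=v(\theta)C$. Equation (15) becomes
$$\dot g=-\frac\rho nK(g)\big(g+(r_1-r_2)\mathbf 1\big).$$
Since $K\succeq cI$, its equilibrium is globally exponentially stable. ∎

### C.4 Proof of Theorem 4

Let $x$ be the first entry of $\theta$, and let $D=\psi(g_{+1})-\psi(g_{-1})=\bar V_{+1}-\bar V_{-1}$. Then $C=1$ and
$$\omega^*=-(1-\gamma)x+\tfrac\gamma2\big(\psi(g_{+1})+\psi(g_{-1})\big),\qquad\delta_t=\omega^*+\tfrac\gamma2s_t'D .$$
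The two gaps are global coordinates on $\Gamma$, with bounded Jacobian $\partial\theta/\partial g$. On $\Gamma$ we have $\omega^*=0$ and $\Lambda\nabla\omega^*=0$. Since $\mathbb E[s_0's_k']=(-\frac12)^k$, formula (2) gives
$$f=-\frac{\gamma^2}{4}\sum_{k\ge1}\Big(-\frac12\Big)^kD\,\Lambda\nabla D=\frac{\gamma^2}{12}D\,\Lambda\nabla D .$$
This field grows at most linearly, so $\vartheta$ exists for all time. Along it, $\dot D=\frac{\gamma^2}{12}D\|\Lambda\nabla D\|^2$.

We have $\psi\ge-1/\sigma$. Thus $D>1/\sigma$ forces $g_{+1}>0$, and hence $\psi'(g_{+1})\ge1/2$ and $\|\Lambda\nabla D\|\ge c$. So $D$ grows exponentially along $\vartheta$.

Here $\theta^\infty=\theta_0$ and $\rho=0$. The three claims follow from Theorem 1(a), because $\alpha\beta T=T^{1-a-b}$ tends to $0$, equals $1$, or tends to $\infty$. In the last case $L$ can be taken arbitrarily large. ∎

## D Derivatives of the Softmax Value

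*Proof of Lemma 1.* Put $z=\sigma g/2$. The softmax probability of action 2 is $\frac12(1+\tanh z)$, and $\psi=\frac g2(1+\tanh z)$. Differentiating gives
$$\psi'=\tfrac12\big(1+\tanh z+z\operatorname{sech}^2z\big),\qquad\psi''=\tfrac\sigma2\operatorname{sech}^2z\,(1-z\tanh z).$$
The bounds, the signs and the value $\psi''(0)$ follow from these formulas. On $(0,\ell]$, both factors of $\psi''$ are nonnegative and have negative derivative, and the first is positive. Hence $\psi'''<0$ there. Finally, $\tanh\ell=1/\ell$ and $\operatorname{sech}^2\ell=1-\ell^{-2}$ give $\psi'(-g^\circ)=(1-\ell)/2$ and the value of $\pi^\circ$. ∎
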